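# The Limits of Equal Interview Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manjunath and Morrill show that, under common pre-interview preferences, giving doctors and hospitals the same interview capacity fills as many positions as possible, whatever the interviews reveal. We determine how much of this guarantee survives when pre-interview values are arbitrary but bounded and interviews add independent standard logistic shocks. Consider large one-to-one markets of non-strategic, mutually acceptable agents with a fixed ratio $\rho>1$ of doctors to hospitals. As a common cap $l$ grows, the worst-case expected fraction of vacant positions is $(c(\beta)+o(1))/\ln l$. Here $\beta>0$ is the sum of the ranges of the two sides' values and $c(\beta)=\max_{0\le s<1}s(\beta-4\operatorname{artanh}s)$. We also find the exact asymptotics when the caps differ by a fraction of order $1/\ln l$. Capping doctors a fixed fraction below hospitals makes the vacancy rate polynomially small, provided doctors retain a fixed surplus of total interview capacity. For large $l$, equal caps therefore do not minimize worst-case vacancies.

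## 1 Introduction

A residency program ranks only the applicants it has interviewed, so the allocation of interviews limits what the clearinghouse can achieve. Manjunath and Morrill (2023) identify one way this allocation goes wrong. When doctors can accept many interviews, the strongest hoard them and positions go unfilled. Their remedy is to set the doctors' cap $k$ equal to the hospitals' capacity $l$.

The case for this remedy has two parts. If everyone on each side has the same ranking before the interviews, equal caps match the entire short side of the market, however the rankings change afterwards. In simulations with less agreement, equal caps fill more than 99.9% of positions. How much can be guaranteed without common preferences?

We study this question in their model of preference updating. Pre-interview values are arbitrary within fixed bounds, and each interview adds an independent logistic shock to each party's value. A parameter $\beta>0$ measures the size of prior differences relative to the shocks.

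In large markets, the worst-case vacancy rate under equal caps tends to zero as $l$ grows, but only as
$$\frac{c(\beta)+o(1)}{\ln l}.$$
We construct markets that attain this rate and prove that none does worse. Asymptotically, halving the rate requires squaring the number of interviews. This is so for every fixed $\beta>0$, even if the shocks are far larger than any prior difference.

Little disagreement is needed. The same loss occurs in markets where agents agree on values and on a ranking of tiers, and differ only in how they break ties within a tier. With a common tie-break, those markets have no vacancies.

The loss can also be avoided. When doctors outnumber positions by a fixed ratio, setting $k$ a sufficiently small fixed fraction below $l$ replaces logarithmic decay with polynomial decay.

### 1.1 Related Literature

The closest work is Manjunath and Morrill (2023), particularly Propositions 3 and 4 of the arXiv version, which concern the match rate under common preferences. Their two-phase model builds on Echenique et al. (2022). Lee and Schwarz (2017) showed that the overlap among interview sets affects the match rate even when the number of interviews is fixed.

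Allman and Ashlagi (2023) study equal caps with interview shocks in random markets, where an agent's interview partners have asymptotically equal prior values. They state a vacancy bound of $e^{-\Omega(\sqrt k)}$. Cole and Jangir (2025) report an error in a key proof of that paper. They establish bounds of this form for a different interview rule, excluding the lowest-rated agents. Allman and Ashlagi also give an example in which two misaligned tiers lower the match rate. Our construction likewise uses misaligned tiers, but has order $\ln l$ of them. It shows that even polynomial decay fails once bounded prior differences among interview partners are allowed. We use no result from these two papers.

Menzel (2015) and Ashlagi, Braverman, and Zhao (2023) describe stable outcomes under logit-type preferences when all pairs may match. Our upper bound must instead hold on sparse interview graphs of arbitrary structure. It uses a sampling argument in the style of Maurey's empirical method. Our lower bound uses the fixed-point view of stability of Adachi (2000) and message passing on trees, which Allman et al. (2025) apply to interview graphs.

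### 1.2 Motivating Example

Take three doctors, three hospitals, and $k=l=2$. Suppose everyone ranks the other side in index order. Then $d_1$ and $d_2$ interview at $h_1$ and $h_2$, while $d_3$ interviews at $h_3$. Everyone is matched, whatever the interviews reveal.

Now let $h_2$ alone rank $d_3$ above $d_2$. The interviews become:

| $h_1$ | $h_2$ | $h_3$ |
|---|---|---|
| $d_1,d_2$ | $d_1,d_3$ | $d_2,d_3$ |

Suppose $d_1$ comes last in both of her interviews and no other ranking changes. Then $h_1$ hires $d_2$, $h_2$ hires $d_3$, and $h_3$ is vacant. Everyone has two interviews, but both doctors who interview at the top and at the bottom end up at the top.

Our construction repeats this upward drift over many tiers. The following heuristic explains the constant. Each doctor has a fraction $(1-s)/2$ of her interviews in the higher of two adjacent hospital tiers, which she values more by $\beta$. Suppose a fraction $(1+s)/2$ of doctors match upward. Then a fraction $s$ of one tier is left vacant at the bottom. These proportions arise when each tier is harder to enter than the one below by a factor $e^t$, where $t=\beta-4\operatorname{artanh}s$. The chance of being accepted can range over a factor of about $l$, so there is room for $(\ln l)/t$ tiers. The vacancy rate is then about $st/\ln l$.

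## 2 The Model

A **market** has finite sets $D$ of doctors and $H$ of hospitals, with one position per hospital. Write $n=|H|$. Doctor $d$ has a **value** $v_d(h)$ for hospital $h$, and $h$ has a value $v_h(d)$ for $d$. Each agent's strict **pre-interview preference** orders partners by value, with ties broken in a way specified by the market. Every partner is acceptable, both before and after the interviews.

Given capacities $l$ for hospitals and $k$ for doctors, agents act non-strategically in two phases.

**Phase 1.** Hospital-proposing deferred acceptance (DA), applied to pre-interview preferences and capacities, yields the **interview matching** $\nu$. It is pairwise stable: there is no pair outside $\nu$ in which each party has a free slot or prefers the other to a current partner. We regard $\nu$ as a bipartite graph.

**Phase 2.** Agents rank their interview partners by $v_d(h)+\xi_{dh}$ and $v_h(d)+\xi_{hd}$, where all shocks are independent and standard logistic. Doctor-proposing DA yields the **final matching** $\mu$. Let $U$ be the number of vacant hospitals.

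Fix $\beta_D,\beta_H\ge0$ with $\beta=\beta_D+\beta_H>0$. A market is **bounded** if all doctors' values lie in $[0,\beta_D]$ and all hospitals' values lie in $[0,\beta_H]$. Fix $\rho>1$. The **worst-case vacancy rate** is
$$V(l,k)=\limsup_{n\to\infty}\ \sup\left\{\frac{\mathbb E U}{n}:\text{ bounded markets with }|H|=n,\ |D|=\lceil\rho n\rceil\right\}.$$

For an edge $e=(d,h)$, put
$$a_e=\exp v_d(h),\qquad b_e=\exp v_h(d),$$
$$X_e=\exp(-v_d(h)-\xi_{dh}),\qquad Y_e=\exp(-v_h(d)-\xi_{hd}).$$
Doctors prefer smaller $X_e$ and hospitals prefer smaller $Y_e$. With $F(x)=x/(1+x)$ and $F(\infty)=1$,
$$\Pr(X_e\le x)=F(a_ex),\qquad \Pr(Y_e\le y)=F(b_ey).$$

## 3 Vacancies Under Interview Caps

Define
$$c=c(\beta)=\max_{0\le s<1}s(\beta-4\operatorname{artanh}s).$$
This constant is positive. It is asymptotic to $\beta^2/16$ as $\beta\to0$ and to $\beta$ as $\beta\to\infty$.

**Theorem 1.** *Suppose that $l\to\infty$ and $(k/l-1)\ln l\to\sigma\in\mathbb R$. Then*
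$$V(l,k)\ln l\longrightarrow\frac{\sigma}{1-e^{-\sigma/c}},$$
*where the right side means $c$ at $\sigma=0$. In particular,*
$$V(l,l)=\frac{c+o(1)}{\ln l}.$$
*This last statement also holds when $\rho=1$.*

Under common preferences, the corresponding limit is $\max\{\sigma,0\}$, so nothing is gained by lowering $k$ below $l$. The worst-case limit has no such kink, and it continues to fall as $\sigma$ decreases past zero. The next result covers caps that differ by a fixed proportion.

**Theorem 2.** *Suppose that $l\to\infty$ and $k/l\to\alpha_0$.*

1. *If $\alpha_0>1$, then $V(l,k)\to1-1/\alpha_0$. That is, common preferences are asymptotically the worst case.*
2. *If $\alpha_0=1-\eta$ with $0<\eta<1-1/\rho$, then there is $\theta_0>0$ such that $V(l,k)\le l^{-\theta_0}$ for large $l$. Moreover, for each $\gamma>0$ and every sufficiently small fixed $\eta>0$,*
$$l^{-(1+\gamma)\eta/c}\le V(l,k)\le l^{-(1-\gamma)\eta/c}\quad\text{for large }l.$$

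The loss under equal caps can come from tie-breaking alone. The markets in the next result are not bounded, but the hospitals at which any one doctor interviews in part 2 differ in value by at most $\beta$.

**Proposition 1.** *Let $k=l\to\infty$. There are arbitrarily large markets with $|D|=|H|$ in which each side is divided into tiers that all agents on the other side rank in the same order, $v_d(h)$ is $\beta$ times the tier number of $h$, and $v_h(d)=0$, such that:*

1. *with a common tie-break within tiers, no position is ever vacant;*
2. *with suitable agent-specific tie-breaks within tiers, each doctor interviews in at most two adjacent tiers and $\mathbb EU/n\ge(c-o(1))/\ln l$.*

Section 4 proves the lower bounds and Proposition 1. Section 5 proves the upper bounds.

## 4 Markets With Many Vacancies

Write $\varepsilon=1-l/k$. In this section, implicit constants may depend on $\beta$ and on the parameters $s,t,\sigma_0$ below.

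**Proposition 2.** *Fix $s\in(0,1)$, $0<t<\beta-4\operatorname{artanh}s$, and $\sigma_0\ge0$. There is $\eta_0>0$ such that, for large $l$ and $-\eta_0\le\varepsilon\le\sigma_0/\ln l$,*
$$V(l,k)\ge\frac{s}{1+\zeta+\dots+\zeta^{T-1}},$$
*where $T=\lceil(\ln l)/t\rceil$ and $\zeta=1-\varepsilon/s+O(1/l)$.*

### 4.1 The Construction

Let $j=\lfloor(1-s)k/2\rfloor$. Let $j'$ be the largest integer for which
$$\zeta:=\frac{j(l-j')}{j'(k-j)}\ge1-\frac\varepsilon s.$$
For small $|\varepsilon|$, each of $j,j',k-j,l-j'$ is $\Theta(l)$. Also $\zeta=1-\varepsilon/s+O(1/l)$ and $j/j'=1+O(|\varepsilon|+1/l)$.

Take hospital tiers $H_1,\dots,H_T$, doctor tiers $D_0,\dots,D_T$, and a bipartite graph $G$ with the following degrees.

- A hospital in $H_i$ has $j'$ neighbors in $D_{i-1}$ and $l-j'$ in $D_i$.
- For $1\le i<T$, a doctor in $D_i$ has $j$ neighbors in $H_{i+1}$ and $k-j$ in $H_i$.
- A doctor in $D_0$ has $k$ neighbors in $H_1$, and a doctor in $D_T$ has $k$ neighbors in $H_T$.

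Counting edges determines the relative tier sizes. In particular, $|H_{i+1}|=\zeta|H_i|=(j/j')|D_i|$ for $1\le i<T$. Such a graph exists once the sizes are scaled to sufficiently large integers. Every finite graph has finite covering graphs of arbitrarily large girth. Covers preserve the listed degrees, so we may make the girth of $G$ as large as we wish.

Call the edges between $D_i$ and $H_{i+1}$ **heavy** and the other edges **light**. On a heavy edge, the doctor's value is $\beta_D$ and the hospital's is $\beta_H$. All other values are zero, and agents break ties in favor of their neighbors.

There are $(1-\varepsilon)n$ doctors. Taking $\eta_0\le\rho-1$, we add doctors without neighbors until there are $\lceil\rho n\rceil$. In Phase 1, each hospital invites its $l$ neighbors and nobody declines. Hence $\nu=G$.

### 4.2 The Final Matching

Our first lemma reduces Phase 2 to a system of equations. Think of $\pi_e$ as the probability that the doctor on $e$ is available to the hospital, and of $\chi_e$ as the reverse.

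**Lemma 1.** *There are $\pi_e,\chi_e\in[0,1]$, depending only on the two tiers joined by $e=(d,h)$, such that*
$$\begin{aligned}
\pi_e&=\int_0^\infty\prod_{e'\ni d,\ e'\ne e}\bigl(1-\chi_{e'}F(a_{e'}x)\bigr)\,dF(a_ex),\\
\chi_e&=\int_0^\infty\prod_{e'\ni h,\ e'\ne e}\bigl(1-\pi_{e'}F(b_{e'}y)\bigr)\,dF(b_ey).
\end{aligned}\tag{1}$$
*With $m_e=\pi_e\chi_e$, they satisfy*
$$u_d:=1-\sum_{e\ni d}m_e=\prod_{e\ni d}(1-\chi_e),\qquad u_h:=1-\sum_{e\ni h}m_e=\prod_{e\ni h}(1-\pi_e).\tag{2}$$
*Moreover, $V(l,k)\ge W/n$, where $W=\sum_hu_h$.*

*Proof.* Define indicators recursively, starting from $J^0_e=1$. Let $I_e^r=1$ exactly when $J^r_{e'}=0$ for every edge $e'$ that $d$ prefers to $e$. Let $J_e^{r+1}=1$ exactly when $I^r_{e'}=0$ for every edge $e'$ that $h$ prefers to $e$. Both rules reverse order, so $J^r$ decreases and $I^r$ increases with $r$.

By stability, the indicators of "$d$ likes $h$ at least as much as $\mu(d)$" and "$h$ likes $d$ at least as much as $\mu(h)$" form a fixed point of these rules. Induction then gives $J^r_e=1$ for every $e\in\mu$. A doctor has an edge with $J^r_e=1$ if and only if she has one with $I^r_eJ^r_e=1$, and the latter edge is unique. Therefore
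$$\sum_{e\ni d}I^r_eJ^r_e=1-\prod_{e\ni d}(1-J^r_e),\qquad |\mu|\le\sum_eI^r_eJ^r_e.$$
In the same way, $\sum_{e\ni h}I^r_eJ^{r+1}_e=1-\prod_{e\ni h}(1-I^r_e)$.

Fix $r$ and let the girth be large, so that the relevant neighborhood of each edge is a tree. Then $I^r_e$ depends only on the shocks of agents on the doctor's side of $e$. Likewise, $J^r_e$ and $J^{r+1}_e$ depend only on those on the hospital's side. The indicators arriving at an agent are independent of one another and of that agent's shocks.

The means of the indicators therefore depend only on tiers and are obtained by iterating (1). They converge monotonically, and their limits satisfy (1) and (2). Letting the girth grow first and then $r$ gives the last assertion, since $W/n$ is the same for every cover. ∎

Put $S_d=\sum_{e\ni d}a_e\chi_e$ and $S_h=\sum_{e\ni h}b_e\pi_e$.

**Lemma 2.** *For $e\ni d$, we have $\pi_e=\Theta(1/(1+S_d))$. Also, $\pi_eS_d/a_e\to1$ uniformly as $S_d\to\infty$. The same statements hold for $\chi_e$, $S_h$, and $b_e$.*

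*Proof.* Write $S=S_d$, and let $\Pi(x)$ be the product in the first line of (1). For $x\le1/(2+2S)$, we have $\Pi(x)\ge1-Sx\ge1/2$. Thus $\pi_e\ge1/(4S+6)$. Next,
$$\frac{\pi_eS}{a_e}=\int_0^\infty\frac{\Pi(y/S)}{(1+a_ey/S)^2}\,dy.$$
For fixed $y$, the integrand tends to $e^{-y}$, uniformly in the remaining parameters. If $S\ge2e^\beta$ and $y\le S$, then $\Pi(y/S)\le\exp(-y/(4e^\beta))$. The range $y>S$ contributes at most $S\exp(-S/(4e^\beta))$. Dominated convergence gives the limit. Together with $\pi_e\le1$, this also gives $\pi_e=O(1/(1+S))$. The proof for hospitals is identical. ∎

*Proof of Proposition 2.* By Lemma 1, it suffices to show that $W\ge s|H_1|$. Suppose instead that $W<s|H_1|$.

*Step 1: light edges carry substantial mass.* Fix $1\le i<T$ and let $n_i=|H_1|+\dots+|H_i|$. Counting the edges of these hospitals gives
$$|D_0|+\dots+|D_{i-1}|=(1-\varepsilon)n_i-(1-j/k)|D_i|.\tag{3}$$
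Since $\varepsilon\ge s(1-\zeta)$ and $(1-\zeta)n_i=|H_1|-|H_{i+1}|$,
$$W-\varepsilon n_i<s|H_{i+1}|.\tag{4}$$

Let $f_i$ be the sum of $m_e$ over the light edges of one doctor in $D_i$. The first $i$ hospital tiers carry mass at least $n_i-W$. They carry at most $|D_0|+\dots+|D_{i-1}|+f_i|D_i|$. By (3) and (4),
$$f_i>1-\frac jk-\frac{sj}{j'}=\frac{1-s}2-O(|\varepsilon|+1/l).$$
That doctor's heavy edges carry mass at most $1-f_i$. So, for a heavy edge $e$ and a light edge $e'$ of hers,
$$\ln\frac{m_e}{m_{e'}}\le\ln\frac{(1-f_i)(k-j)}{f_i\,j}\le4\operatorname{artanh}s+O(|\varepsilon|+1/l).\tag{5}$$

*Step 2: hospitals' availability falls from tier to tier.* Let $y_i$ be the value of $\chi_e$ on the light edges at $H_i$, and put $\gamma=(\beta-4\operatorname{artanh}s-t)/2>0$.

Call an agent **busy** if its sum $S_d$ or $S_h$ is at least a constant $S_0$. By Lemma 2, we can choose $S_0$ so that the ratio of heavy to light $\pi_e$ at a busy doctor is at least $e^{\beta_D-\gamma/2}$, and the ratio of heavy to light $\chi_e$ at a busy hospital is at least $e^{\beta_H-\gamma/2}$.

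If the tiers $D_i$ and $H_{i+1}$ are both busy, it follows that $m_e/m_{e'}\ge e^{\beta-\gamma}y_{i+1}/y_i$. By (5),
$$\ln(y_i/y_{i+1})\ge t+\gamma-O(|\varepsilon|+1/l).\tag{6}$$
For every other $i$, Lemma 2 and (5) still give $\ln(y_i/y_{i+1})\ge-O(1)$.

*Step 3: few tiers fail to be busy.* Each type of edge at an agent occurs $\Theta(l)$ times. At an agent who is not busy, the probabilities in the product in (2) are therefore $O(1/l)$ each, and they sum to less than $S_0$. That product is at least $e^{-2S_0}$ for large $l$.

Every hospital tier has size $\Omega(|H_1|)$, because $\zeta\ge1-\sigma_0/(s\ln l)$. Since $W<|H_1|$, only $O(1)$ hospital tiers fail to be busy.

For doctors and $1\le i<T$, (3) and (4) give
$$\sum_{d\in D_0\cup\dots\cup D_i}u_d\le|D_0|+\dots+|D_i|-(n_i-W)\le|D_i|+s|H_{i+1}|=O(|D_i|).$$
Among $D_1,\dots,D_{T-1}$, any run of at most $1/(|\varepsilon|+1/l)$ consecutive tiers has sizes within a constant factor of one another. Applying the bound at the end of a run shows that only $O(1)$ of its tiers fail to be busy. Thus (6) holds for all but $O(1+|\varepsilon|T)$ indices.

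Summing over $i$,
$$\ln(y_1/y_T)\ge(t+\gamma)T-O(1+|\varepsilon|T).$$
The constants do not depend on $\eta_0$ once it is small. We can therefore choose it so that the right side is at least $(1+\gamma/(2t))\ln l-O(1)$. But $y_1\le1$, and $y_T=\Omega(1/l)$ by Lemma 2, since $S_h\le e^\beta l$. This is a contradiction for large $l$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* In Theorem 1, $T(1-\zeta)\to\sigma/(st)$. Proposition 2 gives
$$\liminf V(l,k)\ln l\ge\frac{\sigma}{1-e^{-\sigma/(st)}},$$
read as $st$ when $\sigma=0$. Let $st$ approach $c$. If $k=l$, the graph has equally many doctors and hospitals, which covers $\rho=1$.

In part 2 of Theorem 2, fix $s,t$ with $st$ close to $c$. For small $\eta$, Proposition 2 gives $V\ge s/(T\zeta^T)$, and hence
$$\limsup\frac{-\ln V(l,k)}{\ln l}\le\frac{\eta}{(1-\eta)st}.$$

For part 1, take zero values and a common tie-break. As Manjunath and Morrill observe, the interviews then form blocks of $k$ hospitals and $l$ doctors, apart from a bounded remainder. Each block has $k-l$ vacancies. ∎

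*Proof of Proposition 1.* Use the graph above with $k=l$ and $(\beta_D,\beta_H)=(\beta,0)$, but assign the values in the statement. Everyone ranks higher-numbered tiers first. With a common tie-break, the interviews form complete blocks with equal sides, so everyone is matched.

Now let each agent rank its neighbors in $G$ first within each tier. Consider the classes of edges in the order
$$(D_T,H_T),\ (D_{T-1},H_T),\ (D_{T-1},H_{T-1}),\ \dots,\ (D_0,H_1).$$
Suppose all classes before that of $(d,h)$ lie in $\nu$. Then the agents in higher tiers are full. Every interview partner whom $d$ prefers to $h$ is thus her neighbor in $G$, so there are fewer than $l$ of them. The same is true for $h$. Pairwise stability forces $(d,h)\in\nu$, and induction gives $\nu=G$.

On each agent's neighbors, the values differ by a constant from those in Section 4.1. The distribution of $\mu$ is therefore unchanged, and the lower bound applies. ∎

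## 5 A Guarantee for All Bounded Markets

Write $\alpha=k/l$. In this section, $l$ is large and implicit constants may depend on $\beta$, $\rho$, and a fixed upper bound on $\alpha$.

The idea is to give each hospital a potential that falls with the number of proposals it receives. Vacant hospitals have potential one. The caps determine how potential is spread over interviews, and we show that it cannot be spread very differently over matches.

### 5.1 Interviews and Matches of One Doctor

Call $(p,q,r)$ a **tilt** if $p$ and $q$ are distributions with full support on a finite set, $r$ is a real function on that set, and
$$q\propto p\,w\,e^{-r}\quad\text{for some function }w\text{ with }1\le w\le e^\beta.$$
In our application, $p$ is uniform on a doctor's interviews, $r$ measures the competition at each hospital, and $q$ approximates the distribution of her match.

**Lemma 3.** *For every tilt there is $r_0$ such that:*

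1. *$\mathbb E_p(r_0-r)_+\le1$ and $\mathbb E_q(r-r_0)_+\le\beta+1$;*
2. *if $\psi$ is nonincreasing on $\mathbb R$ and $M$-Lipschitz on $[r_0,r_0+\beta]$, then $\mathbb E_p\psi(r)-\mathbb E_q\psi(r)\le cM$.*

*Proof.* Define $r_0$ by $z:=q/p=we^{r_0-r}$. For $y\ge0$, this gives $p(r\le r_0-y)\le e^{-y}$ and $q(r\ge r_0+\beta+y)\le e^{-y}$. Integration proves part 1.

We next show that $\mathbb E_qr-\mathbb E_pr\le c$. We may assume $q\ne p$. Let $P=p(z>1)$, $Q=q(z>1)$, and $s=Q-P$. Apply Jensen's inequality to the convex function $(z-1)\ln z$, separately on $\{z>1\}$ and on its complement. This gives
$$\mathbb E_qr-\mathbb E_pr=\mathbb E_p[(z-1)(\ln w-\ln z)]\le\beta s-s\ln\frac{Q(1-P)}{P(1-Q)}.$$
The logarithm equals $\int_P^Qdx/(x(1-x))$. Over intervals of length $s$, this is smallest for the interval centered at $1/2$, where it equals $4\operatorname{artanh}s$. The claim follows.

Now let $\phi$ be nondecreasing and 1-Lipschitz, and put $q'\propto pwe^{-\phi(r)}$. The claim, applied to the tilt $(p,q',\phi(r))$, gives $\mathbb E_{q'}\phi(r)-\mathbb E_p\phi(r)\le c$. The ratio $q/q'$ is a nonincreasing function of $r$, so $\mathbb E_q\phi(r)\le\mathbb E_{q'}\phi(r)$.

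Finally, let $\tilde\psi$ agree with $\psi$ on $[r_0,r_0+\beta]$ and keep its endpoint values outside. Since $z\ge1$ below this interval and $z\le1$ above it, $(1-z)\psi(r)\le(1-z)\tilde\psi(r)$. If $M=0$, this proves part 2. Otherwise, take $\phi=-\tilde\psi/M$. ∎

### 5.2 From One Doctor to the Market

Choose $K$ with $(\ln l)^{10}\le K\le l^{1/3}$, and set
$$L=\ln(l/K^2),\qquad\delta=K^{-1/4}\sqrt{\ln l}.$$
Let $\psi$ be nonincreasing, equal to one on $(-\infty,0]$, and equal to zero on $[L,\infty)$. Define
$$\Gamma=\sup_{\text{tilts}}\bigl[\alpha\,\mathbb E_p\psi(r)-\mathbb E_q\psi(r)\bigr].$$
Clearly $\Gamma\le\alpha$, and one-point tilts show that $\Gamma\ge\max\{0,\alpha-1\}$.

**Proposition 3.** *In every bounded market with $n\ge l$ and $n/\alpha\le|D|\le\lceil\rho n\rceil$,*
$$\frac{\mathbb EU}{n}\le\frac{\Gamma}{1+\Gamma}+O(\delta)+\frac kn.$$

The difficulty is that the competition at a hospital depends on all the shocks in the market. We handle this by approximating every possible pattern of competition by a member of a small fixed family.

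Let $\mathcal X=\{x\in(0,\infty]:l^2F(x)\in\mathbb Z\}$, a grid of $l^2$ points. For $x\in\mathcal X^D$, put
$$A_h(x)=\sum_{e=(d,h)\in\nu}b_eF(a_ex_d),\qquad A_h^*(x)=\max\{K,A_h(x)\}.$$

**Lemma 4.** *There is a deterministic map $x\mapsto\lambda(x)\in[K,\infty)^H$ whose range $\Lambda$ satisfies $\ln|\Lambda|=O(\delta^2n)$, and such that, for every $x$,*
$$\sum_h\left|\frac{A_h^*(x)}{\lambda_h(x)}-1\right|=O(\delta n).$$

*Proof.* Fix $x$. Sample $m=\lceil|D|/\sqrt K\rceil$ doctors independently and uniformly. Let $\hat A_h$ be $|D|/m$ times their total contribution to $A_h$, counted with multiplicity. Put $\lambda_h=\max\{K,\hat A_h\}$.

The variable $\hat A_h$ has mean $A_h$ and is a sum of independent terms in $[0,e^\beta\sqrt K]$. Its variance is at most $e^\beta\sqrt K A_h$, so $\mathbb E|\lambda_h-A_h^*|/A_h^*=O(K^{-1/4})$.

The event $\lambda_h<A_h^*/2$ requires $A_h>2K$ and $\hat A_h<A_h/2$. By Chernoff's bound, its probability is at most $\exp(-\sqrt K/(4e^\beta))\le l^{-2}$. Since $A_h^*/\lambda_h\le e^\beta l$ always, we obtain $\mathbb E|A_h^*/\lambda_h-1|=O(K^{-1/4})$. Some sample therefore achieves the required total error, and we use it to define $\lambda(x)$.

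This vector is determined by a multiset of $m$ doctors and their grid values. There are at most $(e(\sqrt K+1))^ml^{2m}$ possibilities. The logarithm of this number is $O(n\ln l/\sqrt K)=O(\delta^2n)$. ∎

For $\lambda\in\Lambda$, let $\psi_h=\psi(\ln(\lambda_h/2K))$, and let $\bar\psi_d$ be the average of $\psi_h$ over $d$'s interviews. For $e=(d,h)$, define
$$g_e=g_e^\lambda=\alpha\bar\psi_d-\psi_h-\Gamma.$$
These numbers are $O(1)$ and have two further properties:
$$g_e\le0\quad\text{if }\lambda_h\le2K,\tag{7}$$
$$\sum_{h\in\nu(d)}\frac{b_eF(a_ey)}{\lambda_h}\,g_e\le0\quad\text{for every }d\text{ and }y\in(0,\infty].\tag{8}$$
Property (7) follows from $\Gamma\ge\alpha-1$. For (8), concavity of $F$ shows that the weights $b_eF(a_ey)$ at one doctor differ by a factor of at most $e^{\beta_H}e^{\beta_D}$. After normalization, the coefficients in (8) are thus the distribution $q$ of a tilt with $p$ uniform and $r_h=\ln(\lambda_h/2K)$. The definition of $\Gamma$ gives $\mathbb E_qg\le0$.

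Generate each $Y_e$ by first drawing a standard exponential $\omega_e$ and then drawing an exponential with rate $b_e\omega_e$. This has the right distribution, because $1-\mathbb Ee^{-b_e\omega_ey}=F(b_ey)$. Call $b_e\omega_e$ the **weight** of $e$.

From now on, let $x_d$ be $X_{(d,\mu(d))}$ rounded up to the grid, with $x_d=\infty$ if $d$ is unmatched. Evaluate $A_h$, $\lambda_h$, $\psi_h$, and $g_e$ at this random $x$. Let $R_h$ be the set of edges along which $h$ receives proposals, and put
$$B_h=\sum_{e\in R_h}b_e\omega_e,\qquad C_h=\sum_{e\in R_h}b_e\omega_eg_e,\qquad\bar C_h=\sum_{e=(d,h)\in\nu}b_eF(a_ex_d)g_e,$$
$$\Delta_h=\left|\frac{A_h^*}{\lambda_h}-1\right|+\frac{|B_h-A_h|+|C_h-\bar C_h|}{A_h^*}.$$

The next two lemmas use the following consequence of Jensen's inequality. If $\tau>0$ and $\mathbb Ee^{\tau Z_i}\le e^M$ for $i=1,\dots,N$, then
$$\mathbb E\max_iZ_i\le(M+\ln N)/\tau.\tag{9}$$

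**Lemma 5.** *$\mathbb E\sum_h\Delta_h=O(\delta n)$.*

*Proof.* Lemma 4 handles the first term. For a fixed $x'\in\mathcal X^D$ and fixed signs $\iota_h\in\{-1,1\}$, consider
$$Z=\sum_{e=(d,h)\in\nu}\frac{\iota_hb_e\,g_e^{\lambda(x')}}{A_h^*(x')}\Bigl(\omega_e\mathbf 1\{X_e\le x'_d\}-F(a_ex'_d)\Bigr).$$
The summands are independent. If $I$ is an indicator with mean $f$, independent of a standard exponential $\omega$, then for $|y|\le1/2$,
$$\mathbb Ee^{y\omega I}=1+\frac{fy}{1-y}\le e^{fy+2fy^2}.$$
Taking $\tau=\sqrt{K\ln l}=o(K)$ therefore gives $\ln\mathbb Ee^{\tau Z}=O(\tau^2n/K)=O(n\ln l)$. There are $e^{O(n\ln l)}$ choices of $(x',\iota)$. By (9), the expected maximum of $Z$ is $O(n\sqrt{(\ln l)/K})=O(\delta n)$.

This bounds the terms $|C_h-\bar C_h|/A_h^*$, except for edges with $X_e\le x_d$ along which no proposal is made. For such an edge, $X_e$ lies in the same grid cell as $X_{e'}$ for another edge $e'$ of the same doctor. Each cell has probability at most $e^\beta/l^2$, so the expected number of edges sharing a cell in this way is at most $nl\cdot ke^\beta/l^2=O(n)$. Sharing a cell is independent of $\omega$. These edges thus contribute $O(n/K)$ in expectation.

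The same argument with $g\equiv1$ bounds the terms $|B_h-A_h|/A_h^*$. ∎

Call $h$ **typical** if $\Delta_h\le1/4$. By Lemma 5, the expected number of other hospitals is $O(\delta n)$. For typical $h$,
$$A_h^*\le\tfrac54\lambda_h,\qquad B_h\le2\lambda_h,\qquad\text{and}\qquad B_h<K\ \Rightarrow\ \lambda_h\le2K.\tag{10}$$
The second inequality follows from $B_h\le\frac54A_h^*$. For the implication, $B_h<K$ gives $A_h^*\le\frac43K$, and $\lambda_h\le\frac43A_h^*$.

**Lemma 6.** *$\mathbb E\sum_{e\in\mu}g_e\le O(\delta n)$.*

*Proof.* Condition on $X$ and $\omega$. Run DA one proposal at a time, always choosing the first free doctor with a proposal left. Reveal only whether each proposal is tentatively accepted.

Given the revealed history, the values $Y_e$ of the currently held proposals are independent exponentials. The rate at each hospital is the total weight proposed to it so far. The values on unused edges are independent of these and keep their original distributions. This follows by induction, because the minimum of two independent exponentials is independent of which one attains it. Consequently, a proposal of weight $b$ to a hospital that has already received weight $B$ is accepted with probability $b/(B+b)$.

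Fix $\lambda\in\Lambda$. At hospital $h$, count only those proposals after which its total weight is at most $2\lambda_h$. These form an initial segment of its proposals. Start $N_h^\lambda$ at zero. After each counted proposal, set
$$N_h^\lambda=\frac1{\lambda_h}\sum_{e\text{ counted so far}}b_e\omega_e\,\bigl(g^\lambda_{\text{held}}-g^\lambda_e\bigr),$$
where "held" is the edge that $h$ then holds. The first proposal leaves this at zero. A later counted proposal, with acceptance indicator $I$, changes it by
$$\bigl(g^\lambda_{\text{new}}-g^\lambda_{\text{old}}\bigr)\frac{(B+b)I-b}{\lambda_h}.$$
This increment has conditional mean zero, size $O(1)$, and conditional variance $O(bB/\lambda_h^2)=O(b/\lambda_h)$. The conditional variances at $h$ sum to $O(1)$.

Thus $N^\lambda=\sum_hN_h^\lambda$ is a martingale with bounded increments and total conditional variance $O(n)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, its final value satisfies $\ln\mathbb Ee^{\delta N^\lambda}=O(\delta^2n)$. By (9) and Lemma 4,
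$$\mathbb E\max_{\lambda\in\Lambda}N^\lambda=O(\delta n).\tag{11}$$

Return to $\lambda=\lambda(x)$. Write $g_h$ for the value of $g$ on $h$'s matched edge, with $g_h=0$ if $h$ is vacant. We claim that
$$g_h\le N_h^\lambda+\frac{\bar C_h}{\lambda_h}+O(\Delta_h).\tag{12}$$
If $h$ is not typical, this holds because $g_h$ and $N_h^\lambda$ are $O(1)$, while $|\bar C_h|/\lambda_h=O(1+\Delta_h)$.

If $h$ is typical, all its proposals are counted, by (10). Hence
$$\frac{B_h}{\lambda_h}g_h=N_h^\lambda+\frac{C_h}{\lambda_h}=N_h^\lambda+\frac{\bar C_h}{\lambda_h}+O(\Delta_h).$$
When $B_h\ge K$, we have $|B_h-A_h^*|\le|B_h-A_h|$, so $B_h/\lambda_h=1+O(\Delta_h)$. When $B_h<K$, (7) and (10) give $g_h\le0$, so $g_h\le(B_h/\lambda_h)g_h$. In either case, (12) follows.

Sum (12) over $h$. By (8), $\sum_h\bar C_h/\lambda_h\le0$. Now apply (11) and Lemma 5. ∎

*Proof of Proposition 3.* At most $k$ hospitals have fewer than $l$ interviews. Indeed, if there is such a hospital, then some doctor has a free slot, because $k|D|\ge nl$. By pairwise stability, she interviews at every hospital that has a free slot. Therefore
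$$\sum_h\psi_h\le k+\frac1l\sum_{(d,h)\in\nu}\psi_h.$$

A matched doctor contributes at most $\alpha\bar\psi_d$ to the last term. An unmatched doctor has $x_d=\infty$, so hospital $h$ has at most $A_h$ unmatched neighbors. If $h$ is typical and $\psi_h>0$, then $\lambda_h<2l/K$, and so $A_h\le5l/(2K)$. At any other hospital, unmatched doctors contribute at most $\psi_h\le1$. Hence
$$\mathbb E\sum_h\psi_h\le k+\mathbb E\sum_{(d,h)\in\mu}\alpha\bar\psi_d+O(\delta n).$$

A typical vacant hospital has $B_h=0$, so $\psi_h=1$ by (10). It follows that
$$\begin{aligned}
\mathbb EU&\le\mathbb E\Bigl[\sum_h\psi_h-\sum_{(d,h)\in\mu}\psi_h\Bigr]+O(\delta n)\\
&\le\mathbb E\sum_{e\in\mu}(g_e+\Gamma)+k+O(\delta n)\\
&\le\Gamma(n-\mathbb EU)+k+O(\delta n),
\end{aligned}$$
where the last step uses Lemma 6. Rearranging proves the proposition. ∎

### 5.3 Choosing the Potential

*Proof of the upper bounds in Theorems 1 and 2.* In every case, $\alpha\rho\ge1$ for large $l$, so Proposition 3 applies. Write $\bar r=\min\{L,\max\{0,r\}\}$.

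For Theorem 1, take $K=(\ln l)^{10}$. Then $L\sim\ln l$ and $\delta=(\ln l)^{-2}$. Put $\psi(r)=\Psi(\bar r/L)$, where
$$\Psi(y)=\frac{e^{\sigma/c}-e^{\sigma y/c}}{e^{\sigma/c}-1},$$
or $\Psi(y)=1-y$ if $\sigma=0$. This function satisfies $\sigma\Psi-c\Psi'=\sigma/(1-e^{-\sigma/c})$.

Given a tilt, let $y_0=\bar r_0/L$. Lemma 3 gives, uniformly over tilts,
$$\mathbb E_p\psi-\mathbb E_q\psi\le\frac{-c\Psi'(y_0)+o(1)}L,$$
$$\mathbb E_p\psi\le\Psi(y_0)+o(1),\qquad\mathbb E_q\psi\ge\Psi(y_0)-o(1).$$
We can write $\alpha\mathbb E_p\psi-\mathbb E_q\psi$ in two ways:
$$(\mathbb E_p\psi-\mathbb E_q\psi)+(\alpha-1)\mathbb E_p\psi=\alpha(\mathbb E_p\psi-\mathbb E_q\psi)+(\alpha-1)\mathbb E_q\psi.\tag{13}$$
Use the left side when $\alpha\ge1$ and the right side when $\alpha<1$. Since $\alpha-1=(\sigma+o(1))/L$, both give
$$\Gamma\le\frac1L\left(\frac{\sigma}{1-e^{-\sigma/c}}+o(1)\right).$$
This proves Theorem 1.

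For part 1 of Theorem 2, keep $K$ and take $\psi=1-\bar r/L$. The left side of (13) gives $\Gamma\le\alpha-1+c/L$. Hence $V\le1-1/\alpha_0+o(1)$.

For part 2, let $\theta>0$ solve $c\theta e^{\theta(\beta+1)}=1-\alpha$, and take
$$\psi(r)=\frac{e^{-\theta\bar r}-e^{-\theta L}}{1-e^{-\theta L}}.$$
Lemma 3 and Jensen's inequality give $\mathbb E_qe^{-\theta\bar r}\ge e^{-\theta(\bar r_0+\beta+1)}$. The right side of (13) is then at most
$$\frac{c\theta e^{-\theta\bar r_0}-(1-\alpha)\bigl(e^{-\theta(\bar r_0+\beta+1)}-e^{-\theta L}\bigr)}{1-e^{-\theta L}}=\frac{1-\alpha}{e^{\theta L}-1}.$$
Choose $K=l^\kappa$ with $\kappa=\min\{5\theta,1/3\}$. Proposition 3 yields
$$V(l,k)=O\left(l^{-\theta(1-2\kappa)}+l^{-\kappa/4}\sqrt{\ln l}\right).$$
As $l\to\infty$, $\theta$ tends to a positive limit $\theta_\eta$, which proves polynomial decay. For small $\eta$, the bound is $l^{-\theta_\eta(1-10\theta_\eta)+o(1)}$. Since $\theta_\eta\sim\eta/c$ as $\eta\to0$, the remaining claim follows. ∎

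## 6 Conclusion

Under common preferences, equal caps divide the market into separate blocks, and each block clears. Differences in tie-breaking can join the blocks into a long chain along which doctors drift upward. With bounded values and logistic interview shocks, such chains are asymptotically the worst case, and they leave a fraction $(c(\beta)+o(1))/\ln l$ of positions vacant. A designer who has a surplus of doctors can obtain a polynomial guarantee by capping them somewhat below hospitals.

These results are asymptotic. The market grows first and the caps second, and our examples are very large. The results do not conflict with the simulations of Manjunath and Morrill, which use one distribution of preferences and shocks that are known before the interviews. We have found the polynomial exponent only to first order in the gap between the caps. Its exact value for a fixed gap remains open, as does the effect of strategic interview choices.
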